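\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\bsx}{\boldsymbol{x}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\mse}{\mathrm{MSE}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Learning optimal mixture weights in importance sampling\\
when only the variance is finite}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In importance sampling from a mixture of $J$ proposals, the mixture weights
$\alpha$ and the control variate coefficients $\beta$ can be fitted to pilot
data. We ask what such fitting can guarantee if we only know that the
variance $\sigma^2_{\alpha,\beta}$ is finite. At any one sample size $n\ge J$,
every method can lose a factor of order $J$, as equal weights do. We show that
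a single integrand cannot force that loss over many orders of magnitude of
$n$. For any normalized proposals that together cover the integrand, we give
a sequential sampler whose mean squared errors at $n=1,\dots,N$ sum to at most
$$\sigma^2_{\alpha,\beta}\log N
+CJ\bigl[\sigma^2_{\alpha,\beta}\log(2+J^{-1}\log N)+\|\beta\|_1^2\bigr]$$
for all $\alpha$ and $\beta$, with $C$ an absolute constant. The order of the
remainder, $J\log\log N$ for large $N$, is optimal for proposals with
disjoint supports. For those proposals, unbiased estimators incur $J\log N$.
A two stage version attains the worst case optimal rate
$1/n+\min(1,J/n)^{2-2/r}$, for all $r>1$ at once, when some unknown mixture
gives a weighted integrand with bounded $r$th moment.
\end{abstract}

\section{Introduction}

Importance sampling is most needed for singular integrands and rare events,
and those are the problems where a good proposal is hardest to recognize.
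The usual protection is to list $J$ plausible proposals and sample from a
mixture of them \citep{hest,veach}. \citet{oz} add the proposals as control
variates. With equal mixture weights and optimal coefficients, the variance is
then at most $J$ times that of the best proposal.

When $J$ is large we would like to avoid that factor by learning the weights.
\citet{ho} show that the variance is jointly convex in the weights $\alpha$
and the coefficients $\beta$. They minimize a pilot estimate of it, sample
from the fitted mixture, and see gains of twenty-fold or more. They leave the
analysis of adaptive strategies open. The basic question is whether an
adaptive sampler can be guaranteed to do about as well as the unknown best
pair $(\alpha,\beta)$.

The answers that we know of are of two kinds. Asymptotic results, such as
those of \citet{ltc} and \citet{pd}, fix the integrand and do not say when
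the limit takes hold. Finite sample results assume bounded losses
\citep{borsos}, sub-Gaussian strata \citep{cma}, or uniformly bounded fourth
moments \citep{rb}. The guarantee for equal weights needs only a finite
variance. The difference matters in practice. In the singular example of
\citet{ho}, no mixture gives the weighted integrand a finite moment of
order~$2.1$.

There is a real obstacle here. Given the sample size $n$, an integrand can
place its variance in a spike that one proposal hits with probability about
$J/n$. A user who knew the right proposal would see the spike about $J$ times.
Anyone else may miss it. In the worst case at a fixed $n$, adaptation cannot
remove the factor~$J$.

Our main result is that this obstacle is confined to a few scales of $n$. A
spike does little harm at sample sizes far too small to find it, if we clip
the integrand. It also does little harm at sample sizes large enough to learn
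it. Each harmful scale therefore uses up its own part of the variance. Write
$\sigma^2$ for the variance at $(\alpha,\beta)$. The mean squared errors
$\sigma^2/n$ of an oracle sum to about $\sigma^2\log N$ over $n\le N$, and
those of the equal mixture can sum to $J\sigma^2\log N$. We attain
$\sigma^2\log N$ plus a remainder of order
$J(\sigma^2\log\log N+\|\beta\|_1^2)$, uniformly over integrands and proposals.
We show that $J\log\log N$ is the right order, and that no unbiased method can
attain it.

The result comes from a bound at fixed $n$ that holds for every integrable
function. The price of learning is essentially the square of the mass that
the integrand puts on its worst set of probability $J/n$. We need that bound
with no logarithmic factors, for proposals that overlap in any way. The main
new tool is a support vector machine that learns a mixture envelope for the
integrand at a rate free of the dimension~$J$.

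Section~\ref{sec:notation} sets out notation and defines clipped mixture
sampling. Section~\ref{sec:regret} states the regret bounds and the matching
lower bounds. Section~\ref{sec:fit} describes how the sampler is fitted.
Section~\ref{sec:examples} applies the bounds to a singularity and to a rare
event. Section~\ref{sec:discussion} discusses related work and limitations,
and Section~\ref{sec:proofs} has the proofs.

\section{Mixtures, control variates and clipping}\label{sec:notation}

We want $\mu=\int f(\bsx)p(\bsx)\rd\bsx$. Write $g=fp$ and $\bar\mu=\int|g|$.
We can evaluate $g$, and we can sample and evaluate the probability densities
$q_1,\dots,q_J$. Throughout, we assume that
\begin{equation}\label{eq:standing}
\bar\mu<\infty,\quad\text{and}\quad
g(\bsx)=0\ \text{ whenever }\ q_1(\bsx)=\dots=q_J(\bsx)=0.
\end{equation}
The sample size $n$ counts all evaluations of $g$, including pilot ones. The
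letter $C$ denotes an absolute constant that may change from line to line.

For $a\in\real^J$ let $q_a=\sum_ja_jq_j$, and let $|a|$ have entries $|a_j|$.
The simplex of mixture weights is $S$, and $q_U=J^{-1}\sum_jq_j$ is the
uniform mixture. For $\alpha\in S$ and $\beta\in\real^J$ define
\begin{equation}\label{eq:sigma}
\sigma^2_{\alpha,\beta}=\sigma^2_{\alpha,\beta}(g)
=\int\frac{(g-q_\beta)^2}{q_\alpha}\rd\bsx,
\end{equation}
where $0/0=0$ and $t/0=\infty$ for $t>0$. When this is finite and
$\bsx\sim q_\alpha$, the quantity $(g-q_\beta)/q_\alpha+\sum_j\beta_j$ has
mean $\mu$ and variance at most $\sigma^2_{\alpha,\beta}$. Equality holds if
$\sum_j\beta_j=\mu$, which we can arrange without changing the estimate by
adding a multiple of $\alpha$ to $\beta$. Thus
$\sigma_*^2=\inf_{\alpha,\beta}\sigma^2_{\alpha,\beta}$ is the optimal
variance sought by \citet{ho}. The choice $\beta=\mu\alpha$ gives the variance
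of mixture sampling without control variates. It has
$\|\beta\|_1=|\mu|\le\bar\mu$.

An \emph{envelope} is a vector $A\in[0,\infty)^J$. The clipped integrand and
the clipped mass are
$$g_A=\max(-q_A,\min(g,q_A)),\quad\text{and}\quad
b(A)=\int(|g|-q_A)_+\rd\bsx.$$
A \emph{fit} is a triple $(A,\hat\alpha,\hat\beta)$. We use it by drawing
$\bsx\sim q_{\hat\alpha}$ and recording the \emph{score}
\begin{equation}\label{eq:score}
\frac{g_A(\bsx)-q_{\hat\beta}(\bsx)}{q_{\hat\alpha}(\bsx)}+\sum_{j=1}^J\hat\beta_j.
\end{equation}
Our fits have $v=\sigma^2_{\hat\alpha,\hat\beta}(g_A)<\infty$. Given such a
fit, the score has absolute bias at most $b(A)$ and variance at most $v$.

We measure how much of $g$ can hide from $k$ draws per proposal by
\begin{equation}\label{eq:kappa}
\kappa_k=\inf_{a\in[0,\infty)^J}\Bigl(\frac{\|a\|_1}{k}+b(a)\Bigr),
\qquad k\ge1,
\end{equation}
and we set $\kappa_0=\bar\mu$. Under~\eqref{eq:standing}, $\kappa_k$ decreases
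to zero. If $|g|\le Bq_\alpha$ for any $\alpha\in S$, then $\kappa_k\le B/k$.

\section{Regret bounds}\label{sec:regret}

Section~\ref{sec:fit} defines a procedure $\mathrm{Fit}(k,\epsilon,\Lambda)$.
It takes seven batches of $kJ$ independent points from $q_U$ and returns a
fit. The parameter $\epsilon\in(0,1/4]$ sets a safety share for the mixture
weights, and $\Lambda\in[0,\sqrt k\,]$ widens the range allowed for
$\hat\beta$. The procedure needs no prior information about $g$.

\subsection{Two stage sampling}

Given $n$ and $\epsilon\in(0,1/4]$, let $k=\lfloor\epsilon n/(7J)\rfloor$. Run
$\mathrm{Fit}(k,\epsilon,0)$ and let $\tilde\mu_n$ be the average of $n-7kJ$
independent scores from that fit. If $k=0$, let $\tilde\mu_n=0$.

\begin{theorem}\label{thm:twostage}
Assume~\eqref{eq:standing}. For every $\alpha\in S$, every $\beta$ with
$\|\beta\|_1\le\bar\mu$, and every integrable function $h$,
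$$\e(\tilde\mu_n-\mu)^2\le(1+12\epsilon)\frac{\sigma^2_{\alpha,\beta}(g-h)}{n}
+C\bigl(\kappa_k^2+\|h\|_1^2\bigr).$$
\end{theorem}
\begin{proof}
See Section~\ref{sec:pf:twostage}.
\end{proof}

Taking $h=0$ compares $\tilde\mu_n$ with the oracle. Other choices excuse the
oracle from a small part of the integrand, so the bound is informative even
when $\sigma_*^2=\infty$. For $1<r\le\infty$ let
$$M_r=\inf_\alpha\|g/q_\alpha\|_{L^r(q_\alpha)},$$
taken over those $\alpha\in S$ for which $g=0$ almost everywhere on
$\{q_\alpha=0\}$.

\begin{corollary}\label{cor:moments}
Under the conditions of Theorem~\ref{thm:twostage}, for all $1<r\le\infty$,
\begin{equation}\label{eq:mom1}
\e(\tilde\mu_n-\mu)^2\le(1+12\epsilon)\frac{\sigma^2_{\alpha,\beta}}{n}
+CM_r^2\min\Bigl(1,\frac{J}{\epsilon n}\Bigr)^{2-2/r}.
\end{equation}
For $\epsilon=1/4$ we also have
\begin{equation}\label{eq:mom2}
\e(\tilde\mu_n-\mu)^2\le CM_r^2\Bigl(\frac1n+\min\Bigl(1,\frac Jn\Bigr)^{2-2/r}\Bigr).
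\end{equation}
\end{corollary}
\begin{proof}
See Section~\ref{sec:pf:twostage}.
\end{proof}

Any moment beyond the second, under any one mixture, moves $J$ into a lower
order term. At $r=2$ the factor $J$ returns to the leading term. Even then,
the excess error of a given integrand is summable over sample sizes.

\begin{corollary}\label{cor:summable}
Under the conditions of Theorem~\ref{thm:twostage}, if
$\sigma^2_{\alpha,\beta}<\infty$ then
$$\sum_{n=1}^\infty\Bigl(\e(\tilde\mu_n-\mu)^2
-(1+12\epsilon)\frac{\sigma^2_{\alpha,\beta}}{n}\Bigr)_+
\le\frac{CJ}{\epsilon}\bigl(\sigma^2_{\alpha,\beta}+\|\beta\|_1^2\bigr).$$
\end{corollary}
\begin{proof}
See Section~\ref{sec:pf:twostage}.
\end{proof}

For instance, take $\epsilon=1/4$ and $t\ge5$. At most $CJ/t$ of the ranges
$2^\ell\le n<2^{\ell+1}$ can have a mean squared error above
$t(\sigma^2_{\alpha,\beta}+\|\beta\|_1^2)/n$ throughout. In particular, a loss
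of order $J$ affects only a bounded number of such ranges.

\subsection{Sequential sampling}

Next we remove both the factor $1+12\epsilon$ and the restriction on $\beta$,
using a single run with no preset length. Fix $c_0\in(0,1]$ and let
$$L_k=4J+\lfloor c_0\log k\rfloor,\quad\text{and}\quad\epsilon_k=J/L_k.$$
Round $k=1,2,\dots$ has three steps.
\begin{enumerate}
\item Add $J$ new points from $q_U$ to each of the seven batches.
\item Run $\mathrm{Fit}(k,\epsilon_k,k^{1/3})$ on the batches.
\item Draw $L_k$ independent scores from this fit.
\end{enumerate}
After $n$ evaluations of $g$, the estimate $\hat\mu_n$ is the average of all
scores from completed rounds. It is zero until the first round is complete.

\begin{theorem}\label{thm:main}
There are absolute constants $c_0\in(0,1]$ and $C$ for which the following
holds. For all $g,q_1,\dots,q_J$ satisfying~\eqref{eq:standing}, all
$\alpha\in S$ and $\beta\in\real^J$ with $\sigma^2_{\alpha,\beta}<\infty$,
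and all $N\ge1$,
$$\sum_{n=1}^N\e(\hat\mu_n-\mu)^2\le\sigma^2_{\alpha,\beta}\log N
+CJ\Bigl[\sigma^2_{\alpha,\beta}\log\Bigl(2+\frac{\log N}{J}\Bigr)
+\|\beta\|_1^2\Bigr].$$
\end{theorem}
\begin{proof}
See Section~\ref{sec:pf:main}.
\end{proof}

After division by $\sum_{n\le N}1/n$, the left side is an average of
$n\e(\hat\mu_n-\mu)^2$ that gives about equal weight to each order of
magnitude of $n$. Its excess over $\sigma^2_{\alpha,\beta}$ has a bound that
tends to zero, and the bound does not depend on the tails of the integrand.

\subsection{Lower bounds}

For the lower bounds, $q_j$ is uniform on $[j-1,j)$ and $p$ is uniform on
$[0,J)$. Let $\mathcal G$ be the set of nonnegative step functions on $[0,J)$.
If $g\in\mathcal G$ has mean $\mu_j$ and standard deviation $\sigma_j$ on the
$j$th interval, then $\sigma_*=\sum_j\sigma_j$. This optimum is attained with
$\beta_j=\mu_j$, and so $\|\beta\|_1=\mu$.

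An \emph{$n$ point method} is any randomized algorithm that evaluates $g$ at
no more than $n$ points and returns an estimate. It may choose the points
adaptively, and they need not come from the $q_j$. We write $\mse_n$ for its
mean squared error. Methods for different $n$ may be unrelated.

\begin{theorem}\label{thm:lowerfixed}
There is an absolute $c>0$ such that for all $J$ and $n$, all $1<r\le\infty$,
and every $n$ point method, some $g\in\mathcal G$ with $M_r\le1$ has
$$\mse_n\ge c\Bigl(\frac1n+\min\Bigl(1,\frac Jn\Bigr)^{2-2/r}\Bigr).$$
\end{theorem}
\begin{proof}
See Section~\ref{sec:pf:other}.
\end{proof}

Thus~\eqref{eq:mom2} is optimal for every $r$. Because $\sigma_*\le M_2$, the
case $r=2$ is the obstacle described in the introduction. The remainder in
Theorem~\ref{thm:main} is optimal too.

\begin{theorem}\label{thm:lower}
Let $N\ge J\ge2$ and $\rho\ge1$. Suppose that some $n$ point methods, for
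$n=1,\dots,N$, satisfy
$$\sum_{n=1}^N\mse_n\le\sigma_*^2\log N+\rho(\sigma_*^2+\mu^2)
\quad\text{for all }g\in\mathcal G.$$
Then $\rho\ge cJ\log(2+J^{-1}\log N)$ for an absolute $c>0$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:pf:lower}.
\end{proof}

The proof shows where the iterated logarithm comes from. Proposals that have
looked useless so far must keep receiving a share of order $J/\log n$ of the
sample. The cost of that share is $\sum_nJ/(n\log n)$.

Finally, the bias from clipping is essential.

\begin{theorem}\label{thm:unbiased}
Suppose that some $n$ point methods, for $n=1,\dots,N$, are unbiased on
$\mathcal G$ and satisfy $\sum_{n=1}^N\mse_n\le\rho(\sigma_*^2+\mu^2)$ for all
$g\in\mathcal G$. Then $\rho\ge J\sum_{n=1}^N1/n$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:pf:other}.
\end{proof}

\section{Choosing $A$, $\alpha$ and $\beta$}\label{sec:fit}

Here we define $\mathrm{Fit}(k,\epsilon,\Lambda)$. Each batch has $m=kJ$
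points from $q_U$. Five batches give the envelope, one gives a scale, and the
last gives $(\hat\alpha,\hat\beta)$.

\subsection{The envelope}

We want $A$ to attain~\eqref{eq:kappa} up to a constant factor. A sample
version of~\eqref{eq:kappa} is a linear program, whose solution can be
unstable. We lift the problem to the Hilbert space
$\mathcal H=L^2(0,\infty)^J$. Where $g(\bsx)\ne0$, put
$$y=\frac{|g|}{\sum_jq_j},\qquad u_j=\frac{q_j}{|g|},\qquad
\Phi=\bigl(1_{(0,u_1)},\dots,1_{(0,u_J)}\bigr)\in\mathcal H.$$
Where $g(\bsx)=0$, put $y=0$ and $\Phi=0$. Notice that $y\|\Phi\|^2\le1$.
Given a batch $\bsx_1,\dots,\bsx_m$, let $\hat\psi$ minimize
\begin{equation}\label{eq:svm}
\|\psi\|^2+\sum_{j=1}^J\|\psi_j\|_\infty
+\sum_{i=1}^my(\bsx_i)\bigl(1-\langle\psi,\Phi(\bsx_i)\rangle\bigr)_+
\end{equation}
over $\psi\in\mathcal H$, and let $\hat a_j=2\|\hat\psi_j\|_\infty$. The
reason for this lift is that the function $a1_{(0,1/a)}$ has squared norm $a$.
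A strongly convex penalty in $\mathcal H$ can therefore stand in for an
$\ell_1$ penalty on the envelope.

Averaging $\psi_j$ between consecutive values among
$0,u_j(\bsx_1),\dots,u_j(\bsx_m)$, and setting it to zero beyond the largest,
cannot increase~\eqref{eq:svm}. So this is a convex quadratic program in
$O(mJ)$ variables, and it has a unique solution $\hat\psi$.

We compute $\hat a$ for each of the first five batches. The envelope $A$ is
the sum of the three vectors with the smallest $\ell_1$ norms.

\begin{lemma}\label{lem:envelope}
Under~\eqref{eq:standing}, $\e\|A\|_1^2\le Ck^2\kappa_k^2$ and
$\e\,b(A)^2\le C\kappa_k^2$.
\end{lemma}
\begin{proof}
See Section~\ref{sec:pf:envelope}.
\end{proof}

\subsection{The weights and coefficients}

If $A=0$ we take $\hat\alpha$ uniform and $\hat\beta=0$, so that $v=0$.
Otherwise let $\hat\nu$ be the average of $|g_A|/q_U$ over the sixth batch,
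and set $\tau=2\|A\|_1+\Lambda\hat\nu$. We bound the weights away from zero by
working in the polytope
$$\Theta=\Bigl\{(\alpha,\beta)\in S\times\real^J\ \Big|\ \|\beta\|_1\le\tau,\ \
\alpha_j\ge\frac\epsilon\tau(A_j+|\beta_j|)\text{ for all }j\Bigr\}.$$
For $\theta=(\alpha,\beta)\in\Theta$ let
$$\ell_\theta=\frac{(g_A-q_\beta)^2}{q_\alpha q_U},\quad\text{and}\quad
R(\theta)=\int\ell_\theta q_U\rd\bsx=\sigma^2_{\alpha,\beta}(g_A).$$
The sample average of $\ell_\theta$ is the jointly convex criterion of
\citet{ho}, applied to the clipped integrand. We minimize it softly. Using
the seventh batch, we draw $\hat\theta=(\hat\alpha,\hat\beta)$ from the
log-concave density on $\Theta$ proportional to
\begin{equation}\label{eq:gibbs}
\exp\Bigl(-\lambda\sum_{i=1}^m\ell_\theta(\bsx_i)\Bigr),
\quad\text{where}\quad\lambda=\frac{\epsilon}{8J\tau^2}.
\end{equation}

\begin{lemma}\label{lem:gibbs}
For $A\ne0$ and $R_*=\inf_\Theta R$,
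$$\e\bigl(R(\hat\theta)\mid A,\tau\bigr)\le(1+2\epsilon)R_*
+\frac{45J\tau^2}{\epsilon k}.$$
\end{lemma}
\begin{proof}
See Section~\ref{sec:pf:gibbs}.
\end{proof}

The two lemmas combine into the variance bound behind
Theorems~\ref{thm:twostage} and~\ref{thm:main}.

\begin{lemma}\label{lem:fit}
Assume~\eqref{eq:standing}, $0<\epsilon\le1/4$ and $0\le\Lambda\le\sqrt k$.
For all $\alpha\in S$, $\beta\in\real^J$ and integrable $h$,
$$\e v\le(1+8\epsilon)\sigma^2_{\alpha,\beta}(g-h)
+\frac{CJk}{\epsilon}\Bigl(\kappa_k^2+\|h\|_1^2
+\frac{\Lambda^2\bar\mu^2}{k^2}\Bigr)+\xi,$$
where $\xi=0$ if $\|\beta\|_1\le\bar\mu$, and $\xi=2\|\beta\|_1^2/\Lambda$
otherwise.
\end{lemma}
\begin{proof}
See Section~\ref{sec:pf:fit}.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Singular function}

\citet{ho} integrate $f(\bsx)=\|\bsx-\bsx_0\|^{-2.4}$ against a Gaussian
density $p$ on $\real^5$, using $51$ Gaussian proposals that include $p$. The
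proposals are bounded, so $M_r=\infty$ for $r\ge25/12$. In particular their
pilot criterion has infinite variance. Sampling from $p$ shows that
$M_r<\infty$ for $r<25/12$. Theorem~\ref{thm:main} applies, and for fixed
$\epsilon$ the last term in~\eqref{eq:mom1} is $O(n^{-\gamma})$ for every
$\gamma<1.04$. The sampler is not told the order of the singularity.

\subsection{Rare event}

Let $f$ be the indicator of a failure set with probability $\mu$. Let $q_j$
be $p$ conditioned on a scenario $H_j$, as in \citet{omc}. Suppose that an
unknown subset $I$ of the scenarios covers the failure set, with
$\sum_{j\in I}\Pr(H_j)\le B\mu$. Taking $\alpha_j\propto\Pr(H_j)$ on $I$ gives
$g\le B\mu q_\alpha$ and $\sigma^2_{\alpha,0}\le B\mu^2$.
By~\eqref{eq:mom1} with $\epsilon=1/4$, a relative root mean squared error
of $\delta$ needs
$$O\bigl(B/\delta^2+BJ/\delta\bigr)$$
evaluations. The scenarios may overlap in any way, and their number does not
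enter the term in $\delta^{-2}$.

\section{Discussion}\label{sec:discussion}

With only a finite variance, the optimal mixture cannot be learned uniformly
well at a given sample size. It can be learned uniformly well on average over
the scales of the sample size, and we have found the order of the regret. The
method is close to that of \citet{ho}. It keeps their uniform pilot, convex
criterion and lower bounds on the weights. The important addition is clipping,
since Theorem~\ref{thm:unbiased} rules out every unbiased method.

\citet{douc} adapt mixture weights to minimize asymptotic variance, and
\citet{ltc} prove asymptotic optimality of two stage mixture sampling with
control variates. \citet{hp} give a recent study of combining control variates
with likelihood ratios. \citet{ionides} truncates importance weights at a
level of order $\sqrt n$. Our clipping level is a fitted combination of the
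proposals.

For disjoint supports the problem is adaptive stratification \citep{cma}. In
that case the class $M_r\le1$ is the unit ball of a mixed norm, and
\citet{heinrich} found the rate in~\eqref{eq:mom2} up to logarithmic factors.
Theorem~\ref{thm:lowerfixed} is essentially his lower bound.
Corollary~\ref{cor:moments} has no logarithms and allows arbitrary overlap.

Several of our tools are borrowed. The quantity $\kappa_k$ is a $K$-functional,
and its square summability is Hardy's inequality \citep{bs}. The stability
step in Lemma~\ref{lem:envelope} follows \citet{be}. The comparison of two
temperatures in Lemma~\ref{lem:gibbs} is the localization idea of
\citet{catoni} and \citet{zhang}. Summing risks over sample sizes is familiar
from work on superefficiency \citep{bh}, and forced exploration is familiar
from bandit problems \citep{lr}.

Our constants are large and we have not tested the sampler numerically. We
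count evaluations of the integrand and ignore the cost of fitting. We assume
an exact draw from~\eqref{eq:gibbs}, and we do not know whether the exact
minimizer of the criterion would serve as well. The lower bounds use disjoint
supports, so a given list of strongly overlapping proposals may allow a
smaller regret.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:envelope}}\label{sec:pf:envelope}

We first show that one batch gives
\begin{equation}\label{eq:onebatch}
\e\|\hat a\|_1\le4k\kappa_k,\quad\text{and}\quad\e\,b(\hat a)\le4\kappa_k.
\end{equation}
For $a\in[0,\infty)^J$ take $\psi_j=a_j1_{(0,1/a_j)}$, with $\psi_j=0$ if
$a_j=0$. Both penalties in~\eqref{eq:svm} then equal $\|a\|_1$. Where $g\ne0$,
$$\langle\psi,\Phi\rangle=\sum_j\min(1,a_ju_j)\ge\min(1,q_a/|g|).$$
Hence $y(1-\langle\psi,\Phi\rangle)_+\le(|g|-q_a)_+/(Jq_U)$, which has mean
$b(a)/J$ under $q_U$. The minimum $V_l$ of~\eqref{eq:svm} on a sample of $l$
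points therefore satisfies
\begin{equation}\label{eq:value}
\e V_l\le2\|a\|_1+l\,b(a)/J.
\end{equation}
Since $\|\hat a\|_1\le2V_m$ and $m=kJ$, the first bound
in~\eqref{eq:onebatch} follows.

For the second, take $m+1$ points and write $y_i=y(\bsx_i)$ and
$\Phi_i=\Phi(\bsx_i)$. Let $\psi$ be the minimizer for all of the points, and
let $\psi^{(i)}$ be the minimizer with point $i$ left out. Each objective
exceeds its minimum by at least the squared distance from its minimizer.
Adding these two inequalities gives
$$2\|\psi-\psi^{(i)}\|^2
\le y_i(1-\langle\psi^{(i)},\Phi_i\rangle)_+-y_i(1-\langle\psi,\Phi_i\rangle)_+
\le y_i\|\Phi_i\|\,\|\psi-\psi^{(i)}\|.$$
Thus $|\langle\psi-\psi^{(i)},\Phi_i\rangle|\le y_i\|\Phi_i\|^2/2\le1/2$, and so
$$\sum_{i=1}^{m+1}y_i\bigl(\tfrac12-\langle\psi^{(i)},\Phi_i\rangle\bigr)_+
\le\sum_{i=1}^{m+1}y_i\bigl(1-\langle\psi,\Phi_i\rangle\bigr)_+\le V_{m+1}.$$
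Each term on the left has mean
$J^{-1}\e\int|g|(\tfrac12-\langle\hat\psi,\Phi\rangle)_+\rd\bsx$. That is at
least $\e\,b(\hat a)/(2J)$, because
$|g|\langle\hat\psi,\Phi\rangle\le q_{\hat a}/2$. Now~\eqref{eq:value} gives
$\e\,b(\hat a)\le4\|a\|_1/k+2b(a)$ for every $a$. This
proves~\eqref{eq:onebatch}.

Let $Z$ be the median of five independent nonnegative variables with means at
most $z$. Markov's inequality gives $\Pr(Z>t)\le10(z/t)^3$, and hence
$\e Z^2\le14z^2$. The norm $\|A\|_1$ is at most three times the median of the
five norms. The mass $b(A)$ is at most the smallest $b(\hat a)$ among the
three retained vectors, which is at most the median of all five.
The lemma now follows from~\eqref{eq:onebatch}. $\Box$

\subsection{Proof of Lemma~\ref{lem:gibbs}}\label{sec:pf:gibbs}

Condition on $A$ and $\tau$. For $\theta=(\alpha,\beta)\in\Theta$ write
$e=g_A-q_\beta$, $D=q_{A+|\beta|}$ and $\delta=\epsilon(A+|\beta|)/\tau$. Then
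$$|e|\le D\le2J\tau q_U,\qquad q_\delta=\epsilon D/\tau\le q_\alpha,
\quad\text{and}\quad\|\delta\|_1\le2\epsilon.$$
In particular $0\le\ell_\theta\le2J\tau^2/\epsilon$.

We first bound the second moment of $\ell_\theta$. Let $z=1+\|\delta\|_1$.
The point $((\alpha+\delta)/z,\beta)$ is in $\Theta$, because
$\alpha+\delta\ge2\delta$ and $z\le2$. Therefore
$\int e^2/(q_\alpha+q_\delta)\ge R_*/z\ge(1-2\epsilon)R_*$, and
$$R(\theta)-(1-2\epsilon)R_*
\ge\int\frac{e^2q_\delta}{q_\alpha(q_\alpha+q_\delta)}
\ge\frac{\epsilon}{2\tau}\int\frac{e^2D}{q_\alpha^2}
\ge\frac{\epsilon}{4J\tau^2}\int\frac{e^4}{q_\alpha^2q_U}
=2\lambda\,\e\ell_\theta^2.$$
Using $\exp(-x)\le1-x+x^2/2$ for $x\ge0$, we get
\begin{equation}\label{eq:mgf}
\e\exp(-\lambda\ell_\theta)
\le\exp\Bigl(-\frac{3\lambda}4R(\theta)-\frac\lambda4(1-2\epsilon)R_*\Bigr).
\end{equation}

Let $\mathrm d\theta$ be Lebesgue measure on the affine hull of $\Theta$, which
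has dimension $d\le2J$. Put $t=\lambda m$ and
$Z(s)=\int_\Theta\exp(-sR(\theta))\rd\theta$, and let $\hat Z$ be the integral
of~\eqref{eq:gibbs} over $\Theta$. Jensen's inequality for the density
$\exp(-tR)/Z(t)$ shows that $\e\log\hat Z\ge\log Z(t)$. By Jensen's inequality
again, and then~\eqref{eq:mgf},
\begin{align*}
Z(t)\exp\bigl(t\,\e R(\hat\theta)/4\bigr)
&\le\e\bigl[\hat Z\exp(tR(\hat\theta)/4)\bigr]\\
&=\int_\Theta\bigl(\e\exp(-\lambda\ell_\theta)\bigr)^m\exp(tR(\theta)/4)\rd\theta\\
&\le Z(t/2)\exp\bigl(-t(1-2\epsilon)R_*/4\bigr).
\end{align*}
The function $R$ is convex, being an integral of quadratic-over-linear
functions. For any $\theta_0\in\Theta$ we therefore have
$$Z(t)\ge2^{-d}\int_\Theta\exp\Bigl(-tR\Bigl(\frac{\theta+\theta_0}2\Bigr)\Bigr)\rd\theta
\ge2^{-d}\exp(-tR(\theta_0)/2)\,Z(t/2).$$
Let $R(\theta_0)\to R_*$ and combine the last two displays. The result is
$\e R(\hat\theta)\le(1+2\epsilon)R_*+4d\log(2)/t$. Finally
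$t=\epsilon k/(8\tau^2)$ and $64\log2<45$. $\Box$

\subsection{Proof of Lemma~\ref{lem:fit}}\label{sec:pf:fit}

When $A=0$ we have $v=0$, and we put $\tau=0$. Let $A\ne0$, and write $b=b(A)$
and $\nu=\int|g_A|=\bar\mu-b$. Then $\nu\le\|A\|_1$ and
$|g_A|/q_U\le J\|A\|_1$. Given $A$, the average $\hat\nu$ thus has mean $\nu$
and variance at most $\|A\|_1^2/k$. Since $\Lambda^2\le k$,
\begin{equation}\label{eq:tau}
\e\tau^2\le10\,\e\|A\|_1^2+2\Lambda^2\bar\mu^2
\le Ck^2\kappa_k^2+2\Lambda^2\bar\mu^2.
\end{equation}

Suppose first that $\tau\ge\|\beta\|_1$. Define $e$ and $\delta$ from $\beta$ as
in the last proof, and let $\alpha'=(1-\|\delta\|_1)\alpha+\delta$. Then
$(\alpha',\beta)\in\Theta$, with $q_{\alpha'}\ge(1-2\epsilon)q_\alpha$ and
$|e|\le\tau q_{\alpha'}/\epsilon$. If $|e|\le x+x'$ with $x,x'\ge0$, then
$e^2\le x^2+2|e|x'$. We apply this with $x=|g-h-q_\beta|$ and
$x'=|h|+(|g|-q_A)_+$ to get
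\begin{equation}\label{eq:compare}
R_*\le\frac{\sigma^2_{\alpha,\beta}(g-h)}{1-2\epsilon}
+\frac{2\tau}\epsilon\bigl(b+\|h\|_1\bigr).
\end{equation}

Now suppose that $\tau<\|\beta\|_1$. The point $(A/\|A\|_1,0)\in\Theta$ shows
that $R_*\le\|A\|_1\nu$. If $\|\beta\|_1\le\bar\mu$, then
$2\nu\le\tau<\nu+b$. So $\nu<b$ and~\eqref{eq:compare} still holds. If
$\|\beta\|_1>\bar\mu$ we may assume $\Lambda>0$. On the event
$\tau<\|\beta\|_1$ we have $\|A\|_1\le\|\beta\|_1/2$ and
$\nu\le\|\beta\|_1/\Lambda+|\hat\nu-\nu|$. That event contributes at most
$$\frac{\|\beta\|_1}2\Bigl(\frac{\|\beta\|_1}\Lambda
+\frac{\|\beta\|_1}{2\sqrt k}\Bigr)\le\frac{\|\beta\|_1^2}{\Lambda}$$
to $\e R_*$.

Insert these bounds into Lemma~\ref{lem:gibbs}. Use
$(1+2\epsilon)/(1-2\epsilon)\le1+8\epsilon$ and
$\tau(b+\|h\|_1)\le\tau^2/k+k(b^2+\|h\|_1^2)$. Then~\eqref{eq:tau} and
Lemma~\ref{lem:envelope} complete the proof. $\Box$

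\subsection{Proof of Theorem~\ref{thm:twostage} and its corollaries}
\label{sec:pf:twostage}

If $k=0$, the squared error is $\mu^2\le\kappa_0^2$. Otherwise
$$\e(\tilde\mu_n-\mu)^2\le\frac{\e v}{(1-\epsilon)n}+\e\,b(A)^2.$$
Theorem~\ref{thm:twostage} follows from Lemmas~\ref{lem:envelope}
and~\ref{lem:fit}, because $Jk\le\epsilon n$ and
$(1+8\epsilon)/(1-\epsilon)\le1+12\epsilon$.

For Corollary~\ref{cor:moments}, take $M>M_r$ and a mixture $\alpha'$ as in the
definition of $M_r$ whose norm is at most $M$. Then
$\kappa_k\le\bar\mu\le M$. This settles the case $k=0$, where
$J/(\epsilon n)>1/7$. For $k\ge1$ let $t=Mk^{1/r}$ and $h=g-g_{t\alpha'}$. Then
$\|h\|_1=b(t\alpha')\le Mk^{1/r-1}$, and so $\kappa_k\le2Mk^{1/r-1}$. Since
$k\ge\epsilon n/(14J)$, Theorem~\ref{thm:twostage} with no perturbation
gives~\eqref{eq:mom1}. For $r\ge2$, the bound~\eqref{eq:mom2} follows from
$\sigma^2_{\alpha',0}\le M^2$. For $r<2$ we apply the theorem with the above
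$h$, noting that
$$\sigma^2_{\alpha',0}(g-h)/n\le M^rt^{2-r}/n\le M^2k^{2/r-2}.$$

Corollary~\ref{cor:summable} and Theorem~\ref{thm:main} use the next lemma,
which divides the variance among the scales.

\begin{lemma}\label{lem:scales}
Let $\sigma^2=\sigma^2_{\alpha,\beta}(g)<\infty$. Then
$\bar\mu\le\|\beta\|_1+\sigma$, and there is a nonincreasing $w\ge0$ on $(0,1]$
with $\int_0^1w^2=\sigma^2$ and the following properties. For $k\ge1$ let
$K_k=\int_0^{1/k}w$ and $I_k=\int_0^{1/k}w^2$. Then
\begin{equation}\label{eq:hardy}
\kappa_k\le\frac{\|\beta\|_1}k+K_k,\qquad
K_k^2\le2\int_0^{1/k}\sqrt{s/k}\;w(s)^2\rd s,
\end{equation}
and some $h_k$ with $\|h_k\|_1\le K_k$ has
$\sigma^2_{\alpha,\beta}(g-h_k)\le\sigma^2-I_k+kK_k^2$.
\end{lemma}
\begin{proof}
Let $w$ be the decreasing rearrangement of $|g-q_\beta|/q_\alpha$ under
$q_\alpha$. Then $\bar\mu\le\|\beta\|_1+\int_0^1w\le\|\beta\|_1+\sigma$. Put
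$t=w(1/k)\le kK_k$. Let $h_k$ be what is removed from $g-q_\beta$ by clipping
it to $[-tq_\alpha,tq_\alpha]$. Then
$$\|h_k\|_1=K_k-t/k,\quad\text{and}\quad
\sigma^2_{\alpha,\beta}(g-h_k)=\sigma^2-I_k+t^2/k.$$
The envelope $a=|\beta|+t\alpha$ has $b(a)\le\|h_k\|_1$, which gives the first
part of~\eqref{eq:hardy}. The second is the Cauchy--Schwarz inequality for
$s^{-1/4}\cdot s^{1/4}w(s)$.
\end{proof}

For $0<s\le1$ we have
\begin{equation}\label{eq:rootsum}
\sum_{1\le k\le1/s}\sqrt{s/k}\le2.
\end{equation}
Therefore $\sum_kK_k^2\le4\sigma^2$ and
$\sum_{k\ge0}\kappa_k^2\le C(\sigma^2+\|\beta\|_1^2)$. Each $k$ arises from at
most $8J/\epsilon$ values of $n$. Summing Theorem~\ref{thm:twostage} with $h=0$
proves Corollary~\ref{cor:summable}. $\Box$

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pf:main}

We use the notation of Lemma~\ref{lem:scales}, along with
$W=\sigma^2+\|\beta\|_1^2$ and $\eta_k=\|\beta\|_1/k+K_k$. Until we choose
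$c_0$, no constant depends on it. Let $v_k$ and $b_k$ be the values of $v$
and $b(A)$ in round $k$. Apply Lemma~\ref{lem:fit} with $h=h_k$,
$\Lambda=k^{1/3}$ and $J/\epsilon_k=L_k$. Together with
Lemmas~\ref{lem:envelope} and~\ref{lem:scales}, it gives
\begin{equation}\label{eq:round}
\begin{split}
\e b_k^2&\le C\eta_k^2,\quad\text{and}\\
\e v_k&\le(1+8\epsilon_k)(\sigma^2-I_k)+CL_k\bigl(k\eta_k^2+k^{-1/3}W\bigr).
\end{split}
\end{equation}

Let $n_k=L_1+\dots+L_k$ and $d_k=L_k/n_k$. For $i\le k$ we have
$0\le L_k-L_i\le1+\log(k/i)$. Hence $kL_k\ge n_k\ge k(L_k-2)\ge kL_k/2$, and so
$1/k\le d_k\le2/k$.

The estimate is zero for fewer than $11J$ values of $n$. They contribute at
most $11J\mu^2\le CJW$. Let $T\le N$ be the number of rounds completed by time
$N$, and assume that $T\ge1$. The estimate formed after round $k$ is in use
for $L_{k+1}+7J\le(1+8\epsilon_k)L_k$ values of $n$. Given all of the fits,
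the scores are independent. The rest of the sum in the theorem is thus at
most $\Sigma_1+\Sigma_2$, where
\begin{align*}
\Sigma_1&=\sum_{k\le T}\frac{(1+8\epsilon_k)L_k}{n_k^2}\sum_{i\le k}L_i\,\e v_i,
\quad\text{and}\\
\Sigma_2&=3\sum_{k\le T}L_k\,\e\Bigl(\frac1{n_k}\sum_{i\le k}L_ib_i\Bigr)^2.
\end{align*}

In $\Sigma_2$ we have $L_i/n_k\le2/k$, and
$(\sum_{i\le k}b_i)^2\le2\sqrt k\sum_{i\le k}\sqrt i\,b_i^2$ by the
Cauchy--Schwarz inequality. Also $\sum_{k\ge i}L_kk^{-3/2}\le CL_i/\sqrt i$.
It follows that $\Sigma_2\le C\sum_{i\le T}L_i\eta_i^2$.

In $\Sigma_1$ we use $L_k/n_k^2\le1/n_{k-1}-1/n_k$ for $k>i$. Because
$\epsilon_k$ is nonincreasing, the coefficient of $\e v_i$ is at most
$(1+8\epsilon_i)d_i(1+d_i)$. By~\eqref{eq:round}, and since
$0\le I_i\le\sigma^2$,
$$\Sigma_1\le\sum_{i\le T}\Bigl[d_i\sigma^2-\frac{I_i}i
+C\sigma^2\Bigl(\frac{\epsilon_i}i+\frac1{i^2}\Bigr)
+CL_i\eta_i^2+CL_ii^{-4/3}W\Bigr].$$
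Here $\sum_{i\le T}d_i\le1+\log(n_T/n_1)\le\log N$ and
$\sum_iL_ii^{-4/3}\le CJ$. Using $\eta_i^2\le2W/i^2+2K_i^2$, we find an
absolute constant $C_1\ge1$ with
\begin{equation}\label{eq:nearly}
\Sigma_1+\Sigma_2\le\sigma^2\log N+CJW+C\sigma^2\sum_{i\le T}\frac{\epsilon_i}i
+\sum_{i\le T}\Bigl(C_1L_iK_i^2-\frac{I_i}i\Bigr).
\end{equation}

The last sum sets the cost of learning each part of the variance against the
savings made while that part was clipped. By~\eqref{eq:hardy} it is at most
$$\int_0^1w(s)^2\sum_{i\le l(s)}\Bigl(2C_1L_i\sqrt{s/i}-\frac1i\Bigr)\rd s,
\quad\text{where}\quad l(s)=\min(T,\lfloor1/s\rfloor).$$
By~\eqref{eq:rootsum}, the inner sum is at most
$4C_1(4J+c_0\log l(s))-\log l(s)$. We now choose $c_0=1/(4C_1)$. The last sum
in~\eqref{eq:nearly} is then at most $16C_1J\sigma^2$. Finally,
$$\sum_{i\le T}\frac{\epsilon_i}i\le\sum_{i\le N}\frac{J}{i(3J+c_0\log i)}
\le\frac13+\frac J{c_0}\log\Bigl(1+\frac{c_0\log N}{3J}\Bigr).\quad\Box$$

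\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:pf:lower}

Split each unit interval into $L=2N^2$ equal cells. We use priors under which
$g$ is constant on each cell. Under $\Pi_0$, draw $\phi_1$ uniformly from
$(0,1)$, give the cells of the first interval independent
$\mathrm{Bernoulli}(\phi_1)$ values, and set $g=0$ elsewhere. For an integer
$2\le M\le N$, the prior $\Pi_M$ adds an independent spike. Draw $j$ uniformly
from $\{2,\dots,J\}$ and $\phi_2\sim\mathrm{Beta}(1,M-1)$. Give the cells of
interval $j$ independent $\mathrm{Bernoulli}(\phi_2)$ values multiplied by
$\sqrt M$.

Let $s_1^2=\phi_1(1-\phi_1)$ and $s_2^2=M\phi_2(1-\phi_2)$. Under $\Pi_0$ we
take $M=0$ and omit all terms for the spike. Put $S_M=\e(s_1+s_2)^2\le3$. Given
the parameters, the expected variances of $g$ on intervals $1$ and $j$ are at
most $s_1^2$ and $s_2^2$. Minkowski's inequality then gives
$\e\sigma_*^2\le S_M$. Also $\e(\sigma_*^2+\mu^2)\le2\,\e\int g^2\le3$.

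Suppose that the $n$ point method sees $t_1$ distinct cells in interval $1$ and
$t_2$ in interval $j$. Condition on its random choices, its data and $j$.
Then $\phi_1$ and $\phi_2$ are independent beta variables whose parameters sum
to $t_1+2$ and $t_2+M$. A beta variable $\phi$ whose parameters sum to $t$ has
variance $\e(\phi(1-\phi))/t$. At most a fraction $N/L$ of the cells in an
interval have been seen. The prior mean of $\mse_n$ is therefore at least
$(1-N/L)^2r_n$, where
\begin{equation}\label{eq:bayes}
r_n=\e\bigl[\var(\phi_1\mid\cdot)+M\var(\phi_2\mid\cdot)\bigr]
=\e\Bigl[\frac{s_1^2}{t_1+2}+\frac{s_2^2}{t_2+M}\Bigr]\ge\frac{S_M}{n+M+2}.
\end{equation}
The last step is the Cauchy--Schwarz inequality with $t_1+t_2\le n$. Since
$r_n\le1$ and $(1-N/L)^2\ge1-1/N$, the hypothesis gives
$\sum_nr_n\le S_M\log N+4\rho$. Hence
\begin{equation}\label{eq:budget}
\sum_{n=1}^N\Bigl(r_n-\frac{S_M}{n+M+2}\Bigr)\le4\rho+3\log(M+3),
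\end{equation}
and every term on the left is nonnegative.

First we show that the methods cannot explore much. Let $X_n$ be the number of
cells outside the first interval that the $n$ point method sees under $\Pi_0$.
Define $e_n=6\,\e(s_1^2X_n)$, and note that $e_n\le n$ because $\e s_1^2=1/6$.
Under $\Pi_0$ we have $t_1\le n-X_n$, so the $n$th term of~\eqref{eq:budget} is
at least $e_n/(6(n+2)^2)$. Therefore
\begin{equation}\label{eq:explore}
\sum_{n=1}^N\frac{e_n}{n^2}\le C\rho.
\end{equation}

Next we show that they must explore. Couple the runs under $\Pi_0$ and $\Pi_M$
by using the same first interval and the same random choices. Let $E$ be the
event that the run under $\Pi_0$ sees at most $M$ cells of interval $j$, and
that the spike is zero on all of them. On $E$ the two runs agree. Since
$\e\phi_2=1/M$, the probability that $E$ fails, given $\phi_1$ and the run under
$\Pi_0$, is at most $2X_n/((J-1)M)\le4X_n/(JM)$. If $e_n\le JM/8$, then
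$$\Pr(E)\ge\e(4s_1^21_E)\ge\frac23\Bigl(1-\frac{4e_n}{JM}\Bigr)\ge\frac13.$$
On $E$ the posterior of $\phi_2$ is $\mathrm{Beta}(1,t-1)$ with $M\le t\le2M$.
Its variance is $(t-1)/(t^2(t+1))\ge1/(12M^2)$. Thus $r_n\ge1/(36M)$ under
$\Pi_M$. If also $n\ge216M$, the $n$th term of~\eqref{eq:budget} is at least
$1/(72M)$. It follows that for an absolute $C_2\ge1$ and all $2\le M\le N$,
\begin{equation}\label{eq:count}
\#\{n\le N\mid e_n\le JM/8\}\le C_2M(\rho+\log M).
\end{equation}

Take $M=2$ in~\eqref{eq:count}. Because $e_n\le n$, $N\ge J$ and $\rho\ge1$, we
get $J\le C\rho$. Next let $e_{(1)}\le\dots\le e_{(N)}$ be the ordered values.
For a large enough absolute $C_3$ and $i_0=\lceil C_3\rho\rceil\le i\le N$, the
integer $M=\lfloor i/(2C_2(\rho+\log i))\rfloor$ lies between $2$ and $i$. For
this $M$ the count in~\eqref{eq:count} is below $i$, and so
$$e_{(i)}>\frac{JM}8\ge\frac{Ji}{32C_2(\rho+\log i)}.$$
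Putting the $e_n$ in increasing order cannot increase the sum
in~\eqref{eq:explore}. Hence
$$C\rho\ge J\sum_{i=i_0}^N\frac1{i(\rho+\log i)}
\ge J\log\frac{\rho+\log N}{\rho+\log i_0},$$
which holds trivially if $N<i_0$. Let $x=\rho/J$. Since
$\rho+\log i_0\le C\rho$, we have shown that $J^{-1}\log N\le Cx\exp(Cx)$.
Then $\log(2+J^{-1}\log N)\le C(1+x)$, and the theorem follows because
$x\ge1/C$. $\Box$

\subsection{Proof of Theorems~\ref{thm:lowerfixed} and~\ref{thm:unbiased}}
\label{sec:pf:other}

For Theorem~\ref{thm:lowerfixed}, use the prior $\Pi_0$ with $L=2n$ cells. Its
functions have $M_r\le1$, and the argument for~\eqref{eq:bayes} shows that
the prior mean of $\mse_n$ is at least $1/(24(n+2))$.

Next split each interval into $M=\lceil2n/J\rceil\le3\max(1,n/J)$ cells. When
$g=0$, some cell is visited with probability at most $n/(JM)\le1/2$. Let $g$
equal $M^{1/r}$ on that cell and zero elsewhere. Then $M_r\le1$ and
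$\mu=M^{1/r-1}$. With probability at least $1/2$ the method returns the same
estimate for this function as for zero. One of the two therefore has
$\mse_n\ge M^{2/r-2}/8$. The two bounds together prove
Theorem~\ref{thm:lowerfixed}.

For Theorem~\ref{thm:unbiased}, the hypothesis at $g=0$ forces each estimate
to be zero almost surely for that function. Split each interval into $M$
cells. Let $\pi_i$ be the probability that the $n$ point method visits cell
$i$ when $g=0$, so that $\sum_i\pi_i\le n$. If $g$ is the indicator of cell
$i$, then $\mu=\sigma_*^2+\mu^2=1/M$, and the estimate is nonzero with
probability at most $\pi_i$. Unbiasedness and the Cauchy--Schwarz inequality
give $\mse_n\ge(1/\pi_i-1)/M^2$. The average of this bound over the $JM$ cells
is at least $J/(Mn)-1/M^2$. Summing over $n$ gives
$\rho\ge J\sum_{n\le N}1/n-N/M$, and we let $M\to\infty$. $\Box$

\end{document}
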